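# Growth of node-based, arc-based and layered graph bounds for the Steiner tree problem with hop constraints on random Euclidean instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the linear programming bounds of hop-indexed models for the Steiner tree problem with hop constraints grow with the size of the instance. We take complete Euclidean graphs on uniformly random points in a square, with a fixed proportion of terminals and a fixed hop limit $H\ge3$. All results hold almost surely as the number $m$ of terminals grows.

When the terminals have unit density, the standard node-based bounds are $O(m)$ and the arc-based bounds have order $m^{1+1/(2\cdot3^{H-1})}$. The optimum has the larger order $m^{1+1/(2(2^H-1))}$. A polynomial gap remains after adding all valid inequalities that involve at most $H-1$ consecutive layers, and we find the exact exponent for every number of layers. In contrast, the full layered graph cut model is asymptotically within 0.285% of the optimum. For every $\varepsilon>0$, a fraction $1-\varepsilon$ of its bound is already given by $O(m/\varepsilon)$ explicit jump inequalities, which use no hop-indexed variable. We obtain the exact leading constants of the arc-based bound, the layered graph bound and the optimum.

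**KEYWORDS** Steiner tree, hop constraint, linear programming relaxation, hop-indexed model, layered graph, probabilistic analysis

Let $G=(N_0,A)$ be a directed graph with nodes $N_0=\{0,1,\dots,n\}$ and arc costs $c_{ij}\ge 0$, and let $R\subseteq N_0$ be a set of terminals containing the root $0$. The hop-constrained Steiner tree problem (HSTP), introduced by Voß [15], asks for a cheapest arborescence rooted at $0$ that reaches every terminal with at most $H$ arcs.

Many models for the HSTP record positions in the tree. Node-based models record the position of each node [11, 14], and arc-based models that of each arc [8]. The model of Gouveia, Simonetti and Uchoa [9] adds cut inequalities in the graph whose layers are the positions. Fortz, Gouveia and Moura [7] proved that a simple arc-based model dominates a general node-based one. They also noted that its inequalities are weak forms of a very small subset of the layered graph cuts. In their experiments on Euclidean instances, both classes of models have large gaps, which tend to increase with the size of the instance.

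Dominance orders the models but does not measure the distance between them. In this paper we ask how much of the cost of the hop limit each model detects on a large random instance, and how many layers an inequality must involve to detect all of it. Table 1 gives the answer for $m$ terminals of unit density, a fixed proportion of terminals and fixed $H\ge3$. We write $d_t=2^t-1$.

| Model | Value | Leading constant |
|---|---|---|
| node-based models of [7] | $O(m)$ | |
| arc-based models of [7] | $\Theta(m^{1+1/(2\cdot 3^{H-1})})$ | exact |
| all valid inequalities on $k+1<H$ consecutive layers, where $H-1=qk+r$ and $0\le r<k$ | $\Theta(m^{1+1/(2d_{k+1}^{\,q}d_{r+1})})$ | |
| all layered graph cuts, or jump inequalities | $\Theta(m^{1+1/(2d_H)})$ | exact |
| integer optimum | $\Theta(m^{1+1/(2d_H)})$ | exact |

**TABLE 1** Almost sure growth on complete random Euclidean instances

The closest earlier result is due to Clementi et al. [3], who found the order of magnitude of the optimum in the spanning case. We sharpen it to an asymptotic formula. Angel, Flaxman and Wilson [2] studied the optimum under independent arc costs. We know of no earlier asymptotic analysis of these relaxations on random instances.

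For the $k$-median problem, Papadimitriou [13] analysed hexagonal solutions, and Ahn et al. [1] showed that the strong relaxation is asymptotically within 0.3% of the optimum. Section 4 extends their comparison of hexagons and discs from one level of hubs to $H-1$ levels. Our lower bounds on the relaxations adapt the idea of packing moats, see, e.g., [12].

Throughout, $N_1=N_0\setminus\{0\}$, $R_1=R\setminus\{0\}$, $H_1=\{1,\dots,H\}$ and $H_2=\{2,\dots,H\}$. We denote the linear programming bound of a model by $L(\mathit{Model})$ and the integer optimum by $\mathit{OPT}$.

## 1 | MODELS AND INSTANCES

### 1.1 | The models

All variables lie in $[0,1]$. Variable $x_{ij}$ selects arc $(i,j)$, variable $y_j$ selects node $j$, and $v_j^h$ places node $j$ in position $h$. The objective is $c(x)=\sum c_{ij}x_{ij}$, and the common constraints are

$$\sum_{i}x_{ij}=\sum_{h\in H_1}v_j^h=y_j,\quad v_j^1=x_{0j}\quad(j\in N_1),\qquad y_j=1\quad(j\in R_1).\tag{1}$$

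The strongest node-based model of [7], $gBNH^*$, adds

$$x_{ij}\le\sum_{h\in H_2}\min\{v_i^{h-1},v_j^h\},\qquad x_{ij}+x_{ji}\le y_i\qquad(i,j\in N_1).\tag{2}$$

The first inequality is a short form of the generalized inequalities of Sinnl and Ljubić [14].

Arc-based models also use variables $z_{ij}^h$, where $h=1$ for the arcs leaving the root and $h\in H_2$ for the others. Undefined variables are zero. These variables are linked to the others by $x_{ij}=\sum_hz_{ij}^h$ and $v_j^h=\sum_iz_{ij}^h$. We write $c^h=\sum c_{ij}z_{ij}^h$. Models $AH$ and $sAH$ of [7] add to (1), respectively,

$$z_{ij}^h\le v_i^{h-1}\qquad(i,j\in N_1,\ h\in H_2),\tag{3}$$

$$z_{ij}^h+z_{ji}^{h-1}\le v_i^{h-1}\qquad(i,j\in N_1,\ h\in H_2).\tag{4}$$

The layered graph has the root and the nodes $(i,h)\in N_1\times H_1$. Variable $z_{ij}^h$ is the capacity of the arc entering $(j,h)$ from $(i,h-1)$, or from the root if $h=1$. Let $\partial W$ be the set of arcs entering $W$. The *layered graph cuts* are

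$$\sum_{h:(j,h)\in W}v_j^h\le z(\partial W)\qquad(j\in N_1,\ W\subseteq N_1\times H_1).\tag{5}$$

Model $LC$ is $AH$ together with (5), and is the form of the model of [9] that we use. It contains (4), as the choice $W=\{(j,h-2),(i,h-1),(j,h)\}$ shows.

The *window* $[g,h]$, of *width* $h-g$, consists of the variables $v^g,\dots,v^h$ and $z^{g+1},\dots,z^h$. A cut (5) with $W\subseteq N_1\times\{g,\dots,h\}$ can be written in these variables. For $1\le k\le H-2$ we define two intermediate models.

- $LC_k$ is $AH$ with the cuts (5) for the sets $W$ contained in $k+1$ consecutive layers.
- $LC_k^+$ is $sAH$ with *every* linear inequality that is valid for the HSTP and uses only the variables of one window of width $k$. It also has every linear inequality in $(x,y)$ that is valid for Steiner arborescences without a hop limit.

Clearly $L(LC_k)\le L(LC_k^+)$.

Finally, take $j\in R_1$ and sets $\{j\}=B_0\subseteq B_1\subseteq\dots\subseteq B_H\subseteq N_1$. The *jump inequality* [4, 5] is

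$$\sum\{x_{ab}: b\in B_{t-1}\text{ and }a\notin B_t\text{ for some }t\in H_1\}\ge1.\tag{6}$$

It follows from (5) with $W=\{(i,h):i\in B_{H-h}\}$.

### 1.2 | The instances

Fix $H\ge3$, $\lambda\ge1$ and $p_0\in[0,1]^2$. Let $n=\lceil\lambda m\rceil$ and $R_1=\{1,\dots,m\}$, so that $\lambda=1$ is the spanning case. The root is at $X_0=\sqrt m\,p_0$, and $X_1,\dots,X_n$ are independent uniform points of $Q=[0,\sqrt m]^2$. All arcs not entering the root are present, and $c_{ij}=|X_i-X_j|$. Define

$$I(s)=\int_{[0,1]^2}|p-p_0|^s\,dp,\qquad\text{so that}\qquad\int_Q|p-X_0|^s\,dp=I(s)\,m^{1+s/2}.$$

Divide $Q$ into a $2^b\times2^b$ grid of square *tiles* with side in $[\ln m,2\ln m)$. Their diameter is less than $\delta=3\ln m$. Let $\eta=(\ln m)^{-1/4}$. By the Chernoff bound and the Borel–Cantelli lemma, the following holds almost surely for all large $m$.

> **(R)** The points are distinct. Every tile of area $S$ contains $(1\pm\eta)S$ nodes of $R_1$ and $(1\pm\eta)\lambda S$ nodes of $N_1$.

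This is our only use of randomness, and we assume (R) from now on. It allows sums over nodes to be replaced by integrals at scales much larger than $\delta$. All asymptotic statements refer to $m\to\infty$. Implied constants may depend on $H$, $\lambda$ and other parameters declared fixed.

### 1.3 | Rings

Let $J$ be $R_1$ or $N_1$, with density $\sigma=1$ or $\sigma=\lambda$, respectively. Put

$$\rho_1(\alpha)=\alpha,\qquad\rho_{t+1}(\alpha)=\pi\sigma\int_0^\alpha\rho_t(\alpha')^2\,d\alpha'.\tag{7}$$

Then $\rho_t(\alpha)$ is a positive constant times $\alpha^{d_t}$.

We need a discrete version of these functions. Given a step $\Delta\ge\ln^2m$, define for integers $u\ge1$ the values $r_0(u)=0$, $\nu_0(u)=1$ and

$$\ell_t(u)=\Delta\sum_{u'=1}^u\nu_{t-1}(u'),\qquad r_t(u)=r_{t-1}(u)+\ell_t(u),\qquad\nu_t(u)=(1+\eta)\pi\sigma(r_t(u)+\delta)^2.$$

By (R), a disc of radius $r_t(u)$ contains at most $\nu_t(u)$ nodes of $J$. Let $B_t(j,u)$ be the set of nodes of $N_1$ within distance $r_t(u)$ of $X_j$. An arc $(a,b)$ *crosses ring $t$ of $(j,u)$* if $|X_b-X_j|\le r_{t-1}(u)$ and $|X_a-X_j|>r_t(u)$.

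**Proposition 1** *Let $t\in H_1$.*

*(a) Uniformly in $u$, we have $\rho_t(u\Delta)\le\ell_t(u)\le r_t(u)\le(1+o(1))\rho_t((u+t)\Delta)$.*

*(b) Suppose that $(a,b)$ crosses ring $t$ of every pair in a nonempty family $\mathcal F$ of pairs $(j,u)$ with $j\in J$. If $u^*$ is the largest $u$ in $\mathcal F$, then $\Delta|\mathcal F|\le\ell_t(u^*)<c_{ab}$.*

**Proof** Part (a) holds for $t=1$, since $r_1(u)=\ell_1(u)=u\Delta$. For the induction step, compare the sum defining $\ell_{t+1}(u)$ with the integral (7) of an increasing function, using $\delta=o(\Delta)$. The extra term $r_t(u)$ is negligible because $d_t<d_{t+1}$ and $\Delta\to\infty$.

For (b), the triangle inequality gives $c_{ab}>\ell_t(u^*)$. For each $u\le u^*$, at most $\nu_{t-1}(u)$ nodes $j\in J$ lie within distance $r_{t-1}(u)$ of $X_b$. Summing over $u$ gives $\Delta|\mathcal F|\le\ell_t(u^*)$. $\square$

## 2 | NODE-BASED HOP-INDEXED MODELS

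Without a hop limit, the terminals can be connected at cost $O(m)$. The node-based bound does not exceed this order.

**Proposition 2** *We have $L(gBNH^*)=O(m)$. This remains true after adding all inequalities in $(x,y)$ that are valid for Steiner arborescences without a hop limit.*

**Proof** Sweeping $Q$ in strips of bounded width gives a path of length $O(m)$ through the terminals. Set $x=\frac12$ on both orientations of each of its edges, and on the arcs from the root to its two ends. Set $v^1=v^3=\frac12$ at the ends and $v^2=v^3=\frac12$ at the inner nodes. Leave the other nodes unused.

Then (1) holds. An arc leaving an inner node satisfies (2) through the term $h=3$, and an arc leaving an end does so through the term $h=2$. Finally, $(x,y)$ is the average of two Steiner arborescences. $\square$

## 3 | ARC-BASED HOP-INDEXED MODELS

For fixed $k$, let $E(t)$ be the minimum of $\prod_id_{s_i+1}$ over all ways of writing $t=\sum_is_i$ with $1\le s_i\le k$, and let $E(0)=1$. For $s\ge s'\ge1$,

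$$d_{s+1}d_{s'+1}-d_{s+2}d_{s'}=2^{s+1}-2^{s'}>0.\tag{8}$$

It therefore pays to make the parts as unequal as possible, and $E(qk+r)=d_{k+1}^{\,q}d_{r+1}$ for $0\le r<k$. In particular, $E$ is strictly increasing and $E(1)=3$. By definition, $E(t+s)\le d_{s+1}E(t)$ for $s\le k$.

We write $e_k=E(H-1)$. By (8),

$$3^{H-1}=e_1>e_2>\dots>e_{H-1}=d_H.$$

Also let $\lambda_h=\lambda$ for $h<H$ and $\lambda_H=1$. Define

$$w_1(r)=r,\qquad w_h(r)=\Big(\frac{3w_{h-1}(r)}{\pi\lambda_h}\Big)^{1/3}.$$

With $\omega=3^{1-H}$, this gives $w_H(r)=(3/\pi)^{(1-\omega)/2}\lambda^{-(1-3\omega)/6}\,r^\omega$.

### 3.1 | Lower bounds

**Proposition 3** *For $1\le k\le H-2$ we have $L(LC_k)=\Omega(m^{1+1/(2e_k)})$. Moreover,*

$$L(AH)\ge(1-o(1))\int_Qw_H(|p-X_0|)\,dp.$$

**Proof** Take $\Delta=\ln^2m$, $1\le s\le k$ and $h>s$, and write $B_t=B_t(j,u)$. The cut (5) for $W=\{(i,h-t):i\in B_t,\ 0\le t\le s\}$ implies

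$$v_j^h\le\sum_{i\in B_s}v_i^{h-s}+\sum_{t=1}^s\ \sum_{b\in B_{t-1},\ a\in N_1\setminus B_t}z_{ab}^{h-t+1}.\tag{9}$$

For $s=1$ this already follows from (3). The argument below therefore applies to $AH$ with $k=1$.

Fix $\tau>0$ and let $U(\tau)=\{i\in N_1:c_{0i}\ge\tau\sqrt m\}$. Let $f(r)$ be a fixed positive multiple of a power of $r$ with exponent in $(0,1]$, and let $\hat f=\rho_{s+1}^{-1}\circ f$. We claim that

$$(1-o(1))\sum_{j\in J\cap U(2\tau)}\hat f(c_{0j})\,v_j^h\le\sum_{i\in U(\tau)}f(c_{0i})\,v_i^{h-s}+\sum_{l=h-s+1}^hc^l.\tag{10}$$

To see this, add the inequalities (9) with weight $\Delta$, over all $j\in J\cap U(2\tau)$ and $u\le\hat f(c_{0j})/\Delta$. The left-hand side is as claimed, since $\hat f(c_{0j})$ has the order of a positive power of $m$. By Proposition 1(b), each variable $z_{ab}^l$ receives a coefficient of at most $c_{ab}$.

Now suppose that $i\in B_s(j,u)$ for one of these pairs. Then $c_{ij}=O(\hat f(c_{0j})^{d_s})=o(\sqrt m)$. Hence $i\in U(\tau)$ and $u\Delta\le(1+o(1))\hat f(c_{0i})$. Let $u^*$ be the largest such $u$. By Proposition 1(a), the coefficient of $v_i^{h-s}$ is at most

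$$\Delta\sum_{u\le u^*}\nu_s(u)=\ell_{s+1}(u^*)\le(1+o(1))\,\rho_{s+1}(\hat f(c_{0i}))=(1+o(1))f(c_{0i}).$$

This proves (10).

For each $h\in H_1$, choose a decomposition of $h-1$ that attains $E(h-1)$. Start from $\sum_ic_{0i}v_i^1=c^1$ and apply (10) once for each part. Use $J=R_1$ in the last step and $J=N_1$ in the others. With $U=U(2^H\tau)$, we obtain

$$\sum_{j\in R_1\cap U}f_h(c_{0j})\,v_j^h\le(1+o(1))\,c(x),$$

where $f_h(r)$ is a positive constant times $r^{1/E(h-1)}$.

For $h<H$, we have $f_H(c_{0j})=o(f_h(c_{0j}))$ uniformly on $U$. Since $\sum_hv_j^h=1$ for a terminal,

$$\sum_{j\in R_1\cap U}f_H(c_{0j})\le(1+o(1))\,c(x).$$

Apply (R) and let $\tau\to0$. For $k=1$ we have $f_H=w_H$, because $\rho_2(\alpha)=\pi\sigma\alpha^3/3$. $\square$

### 3.2 | The bound of $AH$ and $sAH$

**Proposition 4** *With $\omega=3^{1-H}$,*

$$L(AH)\sim L(sAH)\sim(3/\pi)^{(1-\omega)/2}\,\lambda^{-(1-3\omega)/6}\,I(\omega)\,m^{1+\omega/2}.$$

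**Proof** By Proposition 3, it suffices to construct a solution of $sAH$ with this cost. Divide $Q$ into a fixed number of equal squares and treat each square $\Sigma$ separately. Let $r_\Sigma$ be the largest distance from $X_0$ to a point of $\Sigma$. Put

$$w_h=w_h(r_\Sigma),\qquad M_h=\lceil\pi\lambda w_h^2\rceil,\qquad\theta_H=1,\qquad\theta_{h-1}=(1+\eta)\,\theta_h/M_h\quad(h\in H_2).$$

For $h\in H_2$, the number $w_h$ has the order of a positive power of $m$ and is $o(\sqrt m)$. Thus $\theta_h=o(1)$ for $h<H$.

For every node $j$ in $\Sigma$, set $v_j^h=\theta_h$ for $h<H$. Set $v_j^H=1-\sum_{h<H}\theta_h$ if $j$ is a terminal, and $v_j^H=0$ otherwise. Set $z_{0j}^1=\theta_1$. For $h\in H_2$, set $z_{ij}^h=v_j^h/M_h$ for the $M_h$ other nodes $i\in N_1$ in $\Sigma$ that are nearest to $j$.

Constraints (1) hold. For (4), we have

$$z_{ij}^h+z_{ji}^{h-1}\le\frac{\theta_{h-1}}{1+\eta}+\frac{\theta_{h-1}}{M_{h-1}}\le\theta_{h-1},$$

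where the second term is absent if $h=2$.

By (R), the mean distance from $j$ to these $M_h$ nodes is at most $(\frac23+o(1))w_h$, unless $j$ is within $2w_h$ of the boundary of $\Sigma$. The exceptions form a vanishing fraction of the nodes and of the terminals, and their mean distance is $O(w_h)$.

Put $a_h=\lambda_h\theta_hw_h$. The definitions give $a_{h-1}\sim a_h/3$ and $a_H=w_H$. The cost in $\Sigma$ is therefore at most

$$(1+o(1))\,|\Sigma|\Big(a_1+\tfrac23\sum_{h\in H_2}a_h\Big)=(1+o(1))\,|\Sigma|\,w_H(r_\Sigma).$$

Summing over the squares gives an upper Riemann sum for the integral in Proposition 3. We conclude by refining the division. $\square$

### 3.3 | Inequalities on consecutive layers

We now show that no inequality confined to a proper window gives the right order of growth. The proof constructs one fractional solution that agrees, on each window, with an average of feasible trees. Different windows use different trees.

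**Proposition 5** *For $1\le k\le H-2$, both $L(LC_k)$ and $L(LC_k^+)$ are $\Theta(m^{1+1/(2e_k)})$.*

**Proof** Put $e=e_k$, $D=\lfloor m^{1/(2e)}\rfloor$ and $m_0=D^{2e}=(1-o(1))m$. By Proposition 3, it suffices to find a solution of $LC_k^+$ with cost $O(mD)$. We use only the root and the terminals.

*Cells.* List the terminals tile by tile, following the Hilbert curve order of the tiles. By (R), any $q$ consecutive terminals have diameter $O(\sqrt q+\delta)$. Declare $m-m_0$ of them *extra*, choosing neither the first nor two consecutive ones. Call the other $m_0$ terminals *regular*.

For $0\le u\le e$, cut the list of regular terminals into consecutive *$u$-cells* of size $D^{2u}$. The *rank* of two distinct regular terminals is the least $u$ for which they share a $u$-cell. An arc of rank $u$ has cost $O(D^u)$. The number of such arcs is $P_u=m_0(D^{2u}-D^{2u-2})$.

Let $\mathcal G$ be the group of permutations of the regular terminals that preserve ranks. It is transitive on the regular terminals and on the arcs of each rank. Assign each extra terminal to the 1-cell of its predecessor in the list.

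*The solution.* Let $\kappa$ be a large fixed integer and let $n_u=m_0(\kappa/D)^{u-1}$. This sequence is decreasing, its terms are integers for $u\le e$, and $n_e\ge D^2$.

The *types* are the pairs $(l,u)$ with $1\le l<H$ and $E(H-l)\le u\le e$, together with $(H,1)$. There are at most $He$ of them. A type $(l,u)$ with $l<H$ has *quota* $n_u$, which is $o(m_0)$ since $u\ge3$. The quota of $(H,1)$ is $m_0$ minus the sum of the other quotas. The only type with $l=1$ is $(1,e)$.

Define $z$ as follows, and let it determine $x$, $y$ and $v$.

- Set $z_{0j}^1=n_e/m_0$ for every regular $j$.
- For each type $(l,u)$ with $l\ge2$ and each arc $(i,j)$ of rank $u$, set $z_{ij}^l$ to the quota of $(l,u)$ divided by $P_u$.
- For each extra $j$, set $z_{ij}^H=D^{-2}$ for all $i$ in the 1-cell assigned to $j$.

Then (1) holds. Each type costs $O(n_uD^u)=O(mD)$, and the extra terminals also cost $O(mD)$.

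For a type $(l,u)$, write $u_s=\min\{d_su,e\}$. For $1\le s\le\min\{k,l-1\}$ we have

$$(l-s,u_{s+1})\text{ is a type},\qquad n_uD^{-2u_s}\le\kappa^{-2}\,n_{u_{s+1}}.\tag{11}$$

The first statement holds because $E(H-l+s)\le d_{s+1}E(H-l)\le d_{s+1}u$ and $E(H-l+s)\le e$. The second holds because $n_uD^{-2u_s}=\kappa^{-2u_s}n_{u+2u_s}$ and $u+2u_s\ge u_{s+1}$.

Taking $s=1$ in (11) gives $z_{ij}^h\le2\kappa^{-2}v_i^{h-1}$. We also have $z_{ji}^{h-1}\le2D^{-2}v_i^{h-1}$. Hence (4) holds.

*Windows.* Fix a window $[g,h]$ of width $k$. We build a feasible tree on the regular terminals with two properties:

- For each type $(l,u)$ with $g<l\le h$, the number of arcs of rank $u$ in position $l$ equals the quota.
- The number of nodes in position $g$ is the sum of the quotas of the types $(g,u)$.

Process the types $(l,u)$ with $g\le l\le h$ in decreasing order of $l$. When its turn comes, a type may already have been given to some nodes, called *hubs*. Complete its quota with unused nodes, called *fillers*. If $l<H$, take the fillers from the first 1-cells in the list, with at most $D^2/(2He)$ in each. They then lie in an initial segment of the list of length $O(n_u)$. If $l=H$, let the segment be the whole list and postpone the choice of the fillers to the end.

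Next, for $s=1,\dots,l-g$, do the following. In every $u_s$-cell that meets the segment, choose two unused nodes in different $(u_s-1)$-cells, and make them hubs of type $(l-s,u_{s+1})$. Attach to these hubs the fillers, if $s=1$, or the hubs of step $s-1$, if $s>1$. Each such node lies in one of these $u_s$-cells, and at least one of the two hubs there has rank exactly $u_s$ with it. Use that hub as its parent.

Step $s$ creates $O(n_uD^{-2u_s}+1)$ hubs, with an implied constant independent of $\kappa$. There are at most $H^2e$ steps in all. By (11), no quota is exceeded if $\kappa$ is large enough. Each 1-cell receives $O(1)$ hubs and at most $D^2/2$ fillers with $l<H$, so unused nodes are always available. If $h=H$, the fillers of type $(H,1)$ can now be any unused nodes, since every 1-cell contains hubs in position $H-1$.

At least $n_e$ nodes remain unused, because some position lies outside the window. We complete the tree in one of two ways.

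- If $g\ge2$, form a path of $g-1$ unused nodes from the root and attach the nodes in position $g$ to its end. Attach all remaining nodes to the root.
- If $g=1$, then $h<H$. Attach the nodes in position 1 to the root, and all remaining nodes to one node in position $h$.

Apply a uniformly random element of $\mathcal G$ to this tree. If $h=H$, attach each extra terminal to a uniformly random node in position $H-1$ of its 1-cell. Otherwise, treat the extra terminals like the remaining nodes above.

By symmetry, the expected incidence vector of the resulting feasible tree equals our solution on the window. The solution therefore satisfies every valid inequality on that window.

*Arborescence inequalities.* Let $\bar n_u$ be the total quota of the types $(l,u)$ with $l\ge2$. The sum $\bar n_1+\dots+\bar n_u$ omits the type $(1,e)$. It also omits the type $(H-1,2u+1)$ when $2u+1\le e$. Hence

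$$\bar n_1+\dots+\bar n_u\le m_0-n_{2u+1}\le m_0-m_0D^{-2u}.$$

The edges of rank $u$ connect every $u$-cell. A forest of edges of smaller rank can thus be extended by edges of rank $u$ to any size up to $m_0-m_0D^{-2u}$. Proceeding greedily, we obtain a forest with $\bar n_u$ edges of each rank $u$. It has $n_e$ components.

Join each component to the root, orient the edges away from the root, and apply a random element of $\mathcal G$. Attach each extra terminal to a random node of its 1-cell. The expected incidence vector of this arborescence is $(x,y)$, which completes the proof. $\square$

## 4 | LAYERED GRAPH CUTS AND THE INTEGER OPTIMUM

Throughout this section, $C=m^{1/(2d_H)}$. Let $K$ be the disc or the regular hexagon of unit area centred at the origin, and let $\mu_K(s)=\int_K|p|^s\,dp$. Define

$$\psi_1^K(r)=r,\qquad\psi_{t+1}^K(r)=\inf_{S>0}\Big\{\frac rS+\int_K\psi_t^K(\sqrt S\,|p|)\,dp\Big\}.\tag{12}$$

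The expression in braces is the cost per unit area of reaching a hub at distance $r$ and serving from it a copy of $K$ of area $S$. Differentiating in $S$ gives $\psi_t^K(r)=\gamma_t^Kr^{1/d_t}$, where

$$\gamma_1^K=1,\qquad\gamma_{t+1}^K=d_{t+1}\Big(\frac{\gamma_t^K\,\mu_K(1/d_t)}{2d_t}\Big)^{2d_t/d_{t+1}}.\tag{13}$$

For $r>0$, the infimum in (12) is attained at $S=\Theta(r^{2d_t/d_{t+1}})$. We put

$$V_K=\int_Q\psi_H^K(|p-X_0|)\,dp=\gamma_H^K\,I(1/d_H)\,mC.$$

For the disc, $\psi_t^K$ is the inverse of the function $\rho_t$ of (7) with $\sigma=1$. This follows by induction on $t$. Indeed, by (12), $\psi_{t+1}^K(r)=\alpha$ means that

$$r=\max_S\int_{\sqrt SK}\big(\alpha-\psi_t^K(|p|)\big)\,dp=\int_{\mathbb R^2}\big(\alpha-\psi_t^K(|p|)\big)^+dp=\pi\int_0^\alpha\rho_t(\alpha')^2\,d\alpha'.$$

### 4.1 | A linear number of jump inequalities

**Proposition 6** *Fix $\varepsilon\in(0,1)$ and take $J=R_1$ and $\Delta=\varepsilon C$. For each $j\in R_1$ and $u\ge1$ with $r_H(u)<c_{0j}$, consider the jump inequality (6) for the sets $B_t(j,u)$. There are $O(1/\varepsilon)$ such inequalities per terminal. Every $x\ge0$ that satisfies them has*

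$$c(x)\ge V_{\rm disc}-((H+1)\varepsilon+o(1))\,mC.$$

**Proof** By Proposition 1(a), the number of values of $u$ chosen for $j$ lies between

$$(1-o(1))\,\psi_H^{\rm disc}(c_{0j})/\Delta-H-1\qquad\text{and}\qquad\psi_H^{\rm disc}(c_{0j})/\Delta=O(1/\varepsilon).$$

Add all these inequalities with weight $\Delta$. By (R), the right-hand side is at least $V_{\rm disc}-((H+1)\varepsilon+o(1))mC$.

An arc $(a,b)$ appears in the inequality of $(j,u)$ only if it crosses one of the rings of $(j,u)$. This includes the arcs leaving the root, since $c_{0j}>r_H(u)$. Let $t$ be the largest index of a ring crossed by $(a,b)$, over all chosen pairs. By Proposition 1, the rings of index $t$ contribute at most $c_{ab}$ to the coefficient of $x_{ab}$, and $c_{ab}>\rho_t(\varepsilon C)=\Omega(C^{d_t})$.

The rings of any index $t'<t$ contribute $O(C^{d_{t'}})=o(c_{ab})$. The coefficient of $x_{ab}$ is thus at most $(1+o(1))c_{ab}$, uniformly over the arcs. $\square$

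### 4.2 | Fractional and integer solutions

**Proposition 7** *We have $L(LC)\le(1+o(1))V_{\rm disc}$ and $\mathit{OPT}\le(1+o(1))V_{\rm hex}$.*

**Proof** Fix $\varepsilon>0$. Choose a lattice $\Lambda$ and an integer $M$ with two properties: every point of the plane lies in at least $M$ translates of $K$ by vectors of $\Lambda$, and $1/\det\Lambda\le(1+\varepsilon)M$. For the hexagon, take its tiling lattice and $M=1$. For the disc, take a sufficiently fine square lattice. We omit the superscript $K$ below.

*Pieces.* We build a rooted tree of *pieces*, each of which is a region $P$ with a centre $q_P$. Generation 0 consists of $Q$, with centre $X_0$. The pieces of generations $1,\dots,H-1$ are scaled translates of $K$. For a piece of generation $h$, put

$$\Phi(P)=\int_P\psi_{H-h}(|p-q_P|)\,dp.$$

Let $P$ have generation $h\le H-2$ and put $t=H-h$. Cover $P$ by those squares $\Sigma$ that meet it, in a grid of mesh $\varepsilon'\sqrt{|P|}$ anchored at $q_P$. Let $r_\Sigma=\max_{p\in\Sigma}|p-q_P|$. By homogeneity, we can choose $\varepsilon'$ independently of $m$ so that

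$$\sum_\Sigma|\Sigma|\,\psi_t(r_\Sigma)\le(1+\varepsilon)\,\Phi(P).$$

For each $\Sigma$, let $S$ attain the infimum that defines $\psi_t(r_\Sigma)$. The translates of $\sqrt SK$ by vectors of $\sqrt S\Lambda$ that meet $\Sigma$ become children of $P$. Children arising from different squares or parents are regarded as distinct.

By induction, the pieces of generation $h$ have diameter $\Theta(C^{d_{H-h}})$, so children are much smaller than $\Sigma$. Therefore $\Sigma$ gives at most $(1+\varepsilon+o(1))M|\Sigma|/S$ children. Each such child $P'$ satisfies $|q_P-q_{P'}|+\Phi(P')\le(1+o(1))\,S\,\psi_t(r_\Sigma)$. Summing over all children of $P$, we obtain

$$\frac1M\sum_{P'}\big(|q_P-q_{P'}|+\Phi(P')\big)\le\big((1+\varepsilon)^2+o(1)\big)\,\Phi(P).\tag{14}$$

Every point of $P$ lies in at least $M$ of its children. For each terminal $j$, we can thus choose a complete $M$-ary subtree $T_j$, rooted at $Q$ and of height $H-1$, whose pieces all contain $X_j$. Discard the pieces that belong to no $T_j$.

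*Hubs.* A disc of radius $O(C^{d_{H-h}})$ meets only $O(1)$ pieces of generation $h$. Indeed, by induction these pieces have $O(1)$ possible parents. Each parent has $O(1)$ squares, and each square gives $O(1)$ children meeting the disc.

Project the centres of the remaining pieces onto $Q$. Each of these pieces meets $Q$, so its centre moves by at most its diameter. Every tile therefore receives $O(1)$ centres. By (R), we can give each piece of positive generation its own terminal, called its *hub*, within distance $\delta$ of its projected centre. The hub of $Q$ is the root.

*The solution.* For a piece of generation $h\ge1$, set $z^h=M^{-h}$ on the arc from the hub of its parent to its own hub. For a terminal $j$, set $z^H=M^{1-H}$ on the arcs into $j$ from the hubs of the leaves of $T_j$.

One correction is needed when $j$ is itself the hub of a piece $P$, say of generation $h$. Let $P^*$ be the last piece of $T_j$ on the path from $Q$ to $P$. Choose a piece $P'$ of $T_j$ of generation $h$ that is equal to or below $P^*$. Delete the arcs in position $H$ that enter $j$ from the leaves equal to or below $P'$. Their total value is $M^{-h}$, so (1) now holds. The correction also removes any loop.

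For each terminal $j$, there is a flow in the layered graph, within the capacities $z$, that delivers $v_j^l$ from the root to every node $(j,l)$. If $j$ is not a hub, split one unit evenly along $T_j$. If $j$ is a hub, do the same, but at $P^*$ divert to $P$ the amount $M^{-h}$ that was bound for $P'$. The diverted flow uses pieces outside $T_j$, whose arcs have capacity at least $M^{-h}$.

These flows imply all the cuts (5), and hence also (3). The solution is thus feasible for $LC$. If $M=1$, it is a feasible tree.

*Cost.* By (R), the distances from $q_P$ to the terminals in a piece $P$ of generation $H-1$ add up to at most $(1+o(1))\Phi(P)$. If hubs were placed at the centres, (14) would therefore bound the cost by $((1+\varepsilon)^{2H}+o(1))\,\Phi(Q)$, where $\Phi(Q)=V_K$.

Projection onto $Q$ increases no distance. Moving from projected centres to hubs adds at most $2\delta\sum x_{ij}=2\delta m=o(mC)$. We conclude by letting $\varepsilon\to0$. $\square$

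### 4.3 | A lower bound on the optimum

We use the moment theorem of Fejes Tóth [6]; see also [10]. Let $f$ be nondecreasing, let $\Sigma$ be a convex polygon with at most six sides, and let $Y$ be a set of $\nu\ge1$ points in the plane. If $K$ is the regular hexagon above and $S=|\Sigma|/\nu$, then

$$\int_\Sigma f(\operatorname{dist}(p,Y))\,dp\ge|\Sigma|\int_Kf(\sqrt S\,|p|)\,dp.\tag{15}$$

The subtrees of a solution may serve arbitrarily shaped sets of terminals. We therefore apply (15) to one whole layer at a time.

**Proposition 8** *We have $\mathit{OPT}\ge(1-o(1))V_{\rm hex}$.*

**Proof** Write $\psi_t=\psi_t^{\rm hex}$ and $Z=\psi_H(\sqrt{2m})=\Theta(C)$. Take a feasible tree. Let $Y_h$ consist of the root and the points of the tree in positions at most $h$. For $0\le h<H$, define

$$F_h=\int_Q\min\{\psi_{H-h}(\operatorname{dist}(p,Y_h)),\,2^hZ\}\,dp.$$

Then $F_0=V_{\rm hex}$ and every $F_h$ is $O(mC)$. By (R),

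$$F_{H-1}\le(1+o(1))\sum_{j\in R_1}\operatorname{dist}(X_j,Y_{H-1})+\delta m\le(1+o(1))\,c^H+o(mC).$$

It thus suffices to show that

$$F_{h-1}\le c^h+F_h+o(mC)\qquad(1\le h<H).\tag{16}$$

Put $t=H-h$ and $f=\min\{\psi_t,2^hZ\}$. Let $r^*=\Theta(C^{d_t})$ be defined by $\psi_t(r^*)=2^hZ$. Partition $Q$ into equal squares $\Sigma$ of side $\Theta(C^{2d_t})$. Let $\Sigma^-$ be obtained from $\Sigma$ by removing a border of width $r^*$, so that $|\Sigma^-|=(1-o(1))|\Sigma|$. On $\Sigma^-$, points of $Y_h$ outside $\Sigma$ do not affect the value of $f(\operatorname{dist}(p,Y_h))$.

Let $\nu=|Y_h\cap\Sigma|$ and $r=\inf_{p\in\Sigma}\operatorname{dist}(p,Y_{h-1})$. The arcs in position $h$ whose heads lie in $\Sigma$ cost at least $\nu r$ in total. This is also true if $\Sigma$ meets $Y_{h-1}$, since then $r=0$. We claim that

$$\nu r+\int_{\Sigma^-}f(\operatorname{dist}(p,Y_h))\,dp\ge|\Sigma^-|\min\{\psi_{t+1}(r),\,2^{h-1}Z\}.\tag{17}$$

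If $\nu=0$, the integrand equals $2^hZ$ and the claim is clear. Otherwise, put $S=|\Sigma^-|/\nu$. By (15), the left-hand side is at least

$$|\Sigma^-|\Big(\frac rS+\int_Kf(\sqrt S\,|p|)\,dp\Big).$$

If $\sqrt SK$ has circumradius at most $r^*$, the expression in parentheses is at least $\psi_{t+1}(r)$ by (12).

Otherwise, it is at least the mean of $f(|p|)$ over the hexagon of circumradius $r^*$. On that hexagon, $f(|p|)\ge2^hZ|p|/r^*$. The mean of $|p|$ is at least its mean over the inscribed disc, which is $r^*/\sqrt3>r^*/2$. This proves (17).

The function $\psi_{t+1}$ is increasing and subadditive, and $2d_t<d_{t+1}$. Hence, for $p\in\Sigma$,

$$\psi_{t+1}(r)\ge\psi_{t+1}(\operatorname{dist}(p,Y_{h-1}))-o(C).$$

Summing (17) over the squares now gives (16). $\square$

## 5 | RELATIONS BETWEEN THE BOUNDS

The following proposition collects the main conclusions of the paper.

**Proposition 9** *On the instances of Section 1.2, with $H\ge3$, $\lambda$ and $p_0$ fixed, the following statements hold almost surely.*

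*(a) With the constants defined by (13),*

$$L(LC)\sim\gamma_H^{\rm disc}\,I(1/d_H)\,m^{1+1/(2d_H)},\qquad \mathit{OPT}\sim\gamma_H^{\rm hex}\,I(1/d_H)\,m^{1+1/(2d_H)}.$$

*(b) The ratio $\mathit{OPT}/L(LC)$ tends to $\Gamma_H=\gamma_H^{\rm hex}/\gamma_H^{\rm disc}$, and $1<\Gamma_H<1.00285$.*

*(c) For $1\le k\le H-2$, the ratio $\mathit{OPT}/L(LC_k^+)$ is $\Theta(m^{1/(2d_H)-1/(2e_k)})$, which tends to infinity. The ratios for $AH$ and $sAH$ have the order given by $k=1$.*

*(d) For each fixed $\varepsilon>0$ and all large $m$, nonnegativity and $O(m/\varepsilon)$ of the jump inequalities give a bound of at least $(1-\varepsilon)L(LC)$.*

**Proof** Since $LC$ implies the jump inequalities, (a) follows from Propositions 6–8 by letting $\varepsilon\to0$. Part (c) then follows from Propositions 4 and 5. Part (d) follows from Proposition 6 after rescaling $\varepsilon$.

For (b), let $\varphi(\vartheta)$ be the radial function of the hexagon divided by the radius of the disc. The two areas are equal, so $\varphi^2\,d\vartheta/2\pi$ is a probability measure. In polar coordinates,

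$$\xi(s)=\big(\mu_{\rm hex}(s)/\mu_{\rm disc}(s)\big)^{1/s}$$

is the power mean of order $s$ of $\varphi$ under this measure. The mean of order $-2$ equals 1, and $\varphi$ is not constant. For $0<s\le1$ we therefore have

$$1<\xi(s)\le\xi(1)=\frac6\pi\Big(\frac{\pi}{2\sqrt3}\Big)^{3/2}\Big(\frac13+\frac{\ln3}4\Big)<1.00285.$$

By (13), $\Gamma_1=1$ and $\Gamma_{t+1}^{d_{t+1}}=\big(\Gamma_t^{d_t}\,\xi(1/d_t)\big)^2$. Induction gives $1<\Gamma_t^{d_t}\le\xi(1)^{d_t-1}$ for $t\ge2$. $\square$

Table 2 evaluates the formulas for the hop limits tested in [7].

| $H$ | $e_1,\dots,e_{H-2}$ | $d_H$ | order of $\mathit{OPT}/L(sAH)$ | $\gamma_H^{\rm disc}$ | $\Gamma_H$ |
|---|---|---|---|---|---|
| 3 | 9 | 7 | $m^{1/63}$ | 1.107 | 1.0023 |
| 4 | 27, 21 | 15 | $m^{2/135}$ | 1.220 | 1.0024 |
| 5 | 81, 49, 45 | 31 | $m^{25/2511}$ | 1.305 | 1.0024 |

**TABLE 2** Exponents and constants for small hop limits

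A few further observations follow from these results.

- Adding the inequalities of Proposition 6, for a small fixed $\varepsilon$, to a node-based model makes its bound larger than that of every $LC_k^+$ by a power of $m$. On these instances, $O(m)$ additional rows thus reverse the order of the node-based and arc-based bounds.
- The ratio $\mathit{OPT}/L(sAH)$ is asymptotically proportional to $\lambda^{(1-3\omega)/6}$. It is larger when a smaller proportion of the nodes are terminals.
- Moving the root from the centre to a corner multiplies $I(s)$ by $2^s$. This multiplies $\mathit{OPT}/L(sAH)$ asymptotically by $2^{1/d_H-\omega}>1$.

The last two effects have the same direction as those seen in [7]. The agreement is only qualitative, since the graphs used there are sparse and our results concern complete graphs.

## 6 | CONCLUSIONS

We have determined how the arc-based and layered graph bounds for the HSTP grow on complete random Euclidean instances with a fixed hop limit, and how far they are from the optimum. Indexing arcs instead of nodes improves the exponent of the bound. Each further layer that an inequality may involve improves it again. The exponent of the optimum is reached only when inequalities may link the first layer to the last. A linear number of jump inequalities then suffices to come within 0.3% of the optimum in the limit.

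Three points remain open. First, for $LC_k^+$, and for $LC_k$ with $k\ge2$, we have found the exponent but not the leading constant. Second, our estimates are not uniform in $H$, so they do not cover hop limits that grow with $m$. Third, the exponents in Table 2 are small and we have run no experiments. It remains to be seen at what instance sizes the inequalities of Proposition 6 help a solver.
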